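# Approximation Thresholds for Periodic Robot Scheduling with Home Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider robots that repeat fixed sequences of motions with a common period and may wait at intermediate states to avoid collisions. Helmberg, Hofmann, and Wenzel model the minimization of this period as the Iso-Periodic Event Scheduling Problem (IPESP) and prove its *NP*-completeness by a reduction from graph coloring. That argument needs a layout, meaning the graph of interacting robots, which is hard to color.

We show that the problem is strongly *NP*-complete already for robots standing in a line, with unit transition times, unrestricted waiting, and a collision-free home position for each robot. For instances with home positions and unrestricted waiting, and assuming $P\neq NP$, we determine the best polynomial-time approximation ratio on several classes of layouts. It is exactly 2 on paths and trees, 3 on outerplanar graphs, 4 on planar graphs, and $w+1$ on graphs of treewidth at most $w$, for every fixed $w\ge1$. All lower bounds follow from one theorem, which derives hardness from the absence of circular colorings with small clusters. Without home positions, no constant ratio is achievable even on paths.

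**Keywords.** automated systems, periodic event scheduling, hardness of approximation, clustered coloring

## 1 Introduction

We study the scheduling task that remains once the trajectories in a robot production plant have been fixed. Each robot runs through a cycle of states, and tables list which motions of two robots must not overlap in time. The goal is a collision-free schedule of minimum period. Helmberg, Hofmann, and Wenzel [15] formalize this task as the IPESP. Their Theorem 12 states that its feasibility version is *NP*-complete.

**The layouts under investigation.** The *layout* of a plant is the graph in which two robots are adjacent if they share a collision constraint. Since robots have limited reach, sparse layouts are of particular interest. Related models in wafer fabrication can be solved in polynomial time when their topology is linear or tree-like [6, 22], and [15] contrasts these models with the more complex interactions of the IPESP. One may therefore hope that simple layouts make the IPESP tractable.

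There is an obvious strategy if each robot has a *home position* at which it obstructs nobody, as is common in industry [15, Remark 4]. Color the layout properly and let the color classes work in turn. With $c$ colors, this is a $c$-approximation. We prove that, unless $P=NP$, no polynomial algorithm has a better guarantee on the following classes. The middle column gives the threshold for the instances built in the proof of [15, Theorem 12], whose optimal period is the chromatic number of the layout.

| Layouts | Coloring instances of [15] | All instances with home positions |
|---|---|---|
| paths, trees, bipartite graphs | solvable exactly | 2 |
| outerplanar graphs | solvable exactly | 3 |
| planar graphs | 4/3 | 4 |
| treewidth at most $w$, fixed $w\ge 1$ | solvable exactly | $w+1$ |

Waiting is unrestricted throughout. The lower bounds hold even if all transition times equal one.

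**Earlier contributions to the complexity of periodic and robot scheduling.** The reduction in [15] adapts an argument of Odijk [18]. Combined with Zuckerman's theorem [24], it excludes the ratio $k^{1-\varepsilon}$ for $k$ robots on unrestricted layouts. Lindner and Reisch [16] prove that the classical Periodic Event Scheduling Problem is *NP*-hard for treewidth two and pseudo-polynomially solvable for bounded treewidth. Their parameter is the treewidth of the event network, which can be large even for two robots. Bodlaender, Hermelin, and van Leeuwen [8] do restrict the conflict graph, but place a single uninterruptible job on each vertex. With unary data, their problems are polynomial for every fixed treewidth.

Coordination along fixed paths is studied in [1, 2, 19], and we use the coordination diagrams of [19]. Hardness results for path finding on trees, such as [14], concern a tree-shaped workspace rather than the layout. Job shops with three jobs are *NP*-hard, see [9], but a fixed number of robots cannot give strong hardness in our setting (Proposition 14). We know of no earlier strong hardness result for the IPESP on layouts of bounded treewidth.

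Two further ideas are borrowed. Widely separated time scales are used to limit the overlap of jobs in the shop scheduling bounds of Feige and Scheideler [13] and of Mastrolilli and Svensson [17]. The layouts to which we apply our reduction are standard examples from clustered coloring; see Wood [21].

**Outline of this research.** Section 2 recalls the model and its geometric form. Section 3 proves the main result, Theorem 6. It constructs instances in which a large connected group of robots can work concurrently and quickly only if a given set system has a small hitting set. Section 4 supplies the algorithms and derives the thresholds in Theorem 16. It also gives a dichotomy for hereditary classes of layouts and bounds for layouts of bounded degree.

## 2 Modeling Robot Layouts

Each robot $v$ visits its states $0,\dots,n_v-1$ cyclically, where $n_v\ge2$. The arc from a state $\alpha$ to its successor has a transition time $l_\alpha\in\mathbb N$ as its lower bound. A *collision pair* for robots $u\ne v$ consists of two arcs $(\beta,\gamma)$ and $(\delta,\alpha)$ with lower bounds $l_\beta$ and $l_\delta$. Here $\alpha,\beta$ are states of $u$ and $\gamma,\delta$ are states of $v$. These arcs form a *blocking circuit* together with the paths from $\alpha$ to $\beta$ and from $\gamma$ to $\delta$ on the robot cycles. Let $V$ and $A$ collect all states and arcs, and write $l_a$ for the lower bound of $a\in A$.

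**Definition 1** (IPESP [15])**.** The Iso-Periodic Event Scheduling Problem is

$$\begin{aligned}
\text{minimize}\quad&T\\
\text{subject to}\quad&l_a\le x_\beta-x_\alpha+Tp_a\le T-1&&\text{for }a=(\alpha,\beta)\in A,\\
&\textstyle\sum_{a\in D}p_a=1&&\text{for each robot cycle or blocking circuit }D,\\
&T\in\mathbb N,\ x\in\{0,\dots,T-1\}^V,\ p\in\{0,1\}^A.
\end{aligned}$$

The feasibility version asks for a solution with a given $T$.

The upper bounds $T-1$ express unrestricted waiting, as in the application [15, Remark 9]. The general model allows other upper bounds and so inherits our hardness results. By [15, Proposition 8], feasibility for $T$ implies feasibility for $T+1$. We write $T^*$ for the optimum, $L_v$ for the sum of the transition times of robot $v$, and $L=\max_vL_v$. Clearly $T^*\ge L$.

**Definition 2** (Layout)**.** The layout of an instance is the graph on the robots in which two robots are adjacent if they have a collision pair. An instance *has home positions* if $\alpha\le\beta$ and $\gamma\le\delta$ in every collision pair. It is a *unit instance* if every robot has $L$ states and all transition times are one.

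Give state $\alpha$ the position $\operatorname{pos}(\alpha)=l_0+\dots+l_{\alpha-1}$, repeated modulo $L_v$. A collision pair determines the *forbidden rectangle*

$$\big(\operatorname{pos}(\alpha),\operatorname{pos}(\beta)+l_\beta\big)\times\big(\operatorname{pos}(\gamma),\operatorname{pos}(\delta)+l_\delta\big).$$

Here $\operatorname{pos}(\beta)$ is increased by $L_u$ if $\beta<\alpha$, and likewise for $\delta$. The following is a geometric form of [15, Proposition 7].

**Proposition 3.** Solutions with period $T$ correspond to families of continuous position functions $\varphi_v\colon\mathbb R\to\mathbb R$ with these properties.

1. We have $\varphi_v(\mathbb Z)\subset\mathbb Z$ and $\varphi_v(\tau+T)=\varphi_v(\tau)+L_v$. Between consecutive integers, $\varphi_v$ has slope 0 or 1, and slope 0 occurs only at positions of states.
2. For each collision pair, the curve $(\varphi_u,\varphi_v)$ avoids the forbidden rectangle and its translates by $L_u\mathbb Z\times L_v\mathbb Z$.

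*Proof.* The tension $x_\beta-x_\alpha+Tp_a$ of an arc is the residue of $x_\beta-x_\alpha$ modulo $T$. The circuit constraints say that the tensions on each listed circuit sum to $T$. On a robot cycle, this allows the robot to leave each state $\alpha$ at the times $x_\alpha+T\mathbb Z$, move for $l_\alpha$ time units, and wait. This is property 1.

For a collision pair, let $I$ be the open time interval from a departure of $u$ at $\alpha$ to the completion of its transition out of $\beta$. Define $I'$ analogously for $v$. The constraints on the blocking circuit hold exactly if a translate of $I'$ by a multiple of $T$ fits between $I$ and $I+T$. This is property 2. □

We call a robot *at home* if its position is a multiple of $L_v$. In an instance with home positions, a robot at home violates no constraint.

A *cell* is a closed vertex, unit edge, or unit square of the integer grid.

**Lemma 4.** Let $\Gamma\subset[0,L]^2$ be a union of cells. For two robots of a unit instance, one can construct $\mathcal O(L^2)$ collision pairs with $\alpha\le\beta$ and $\gamma\le\delta$ whose rectangles cover exactly $(0,L)^2\setminus\Gamma$.

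*Proof.* Each point of $(0,L)^2\setminus\Gamma$ lies in the relative interior of a cell $Q\not\subset\Gamma$. The relative interiors of all cells containing $Q$ form an open rectangle in $(0,L)^2$ with integer corners and side lengths 1 or 2. This rectangle misses $\Gamma$, because a cell whose relative interior meets $\Gamma$ is contained in $\Gamma$. It is the forbidden rectangle of a collision pair. □

## 3 The IPESP on Restricted Layouts

The property of layouts that causes hardness combines circular coloring [23] with clustered coloring [21].

**Definition 5** (Resistant class)**.** Let $\rho>1$ and $N\in\mathbb N$. A *$(\rho,N)$-coloring* of a graph assigns to each vertex an open interval of length one on a circle of circumference $\rho$. The edges whose ends have intersecting intervals must form a graph whose components have at most $N$ vertices.

A graph class is *$\rho$-resistant* if, given $N$, a member without a $(\rho,N)$-coloring can be constructed in time polynomial in $N$.

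For $\rho<2$, any two such intervals intersect. Hence a connected graph on more than $N$ vertices has no $(\rho,N)$-coloring. In particular, the class of paths is $\rho$-resistant for all $1<\rho<2$.

**Theorem 6.** Fix $\rho>1$, $0<\varepsilon\le\rho-1$, and a $\rho$-resistant class $\mathcal G$. For unit instances with home positions and layout in $\mathcal G$, it is *NP*-hard to distinguish

$$T^*\le(1+\varepsilon)L\qquad\text{from}\qquad T^*>\rho L.$$

In particular, the feasibility version is strongly *NP*-complete on these instances, and no polynomial algorithm has an approximation ratio below $\rho$ unless $P=NP$.

The proof uses two known tools. The first is the hardness of Set Cover in its dual form. A *hitting set* of a family of sets is a set that meets all of them.

**Theorem 7** ([7], see also [11])**.** For every constant $g\ge1$, the following is *NP*-hard. Given nonempty sets $S_1,\dots,S_m\subset\{1,\dots,n\}$ and an integer $1\le s\le n$, distinguish whether there is a hitting set of size at most $s$ or every hitting set has more than $gs$ elements.

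**Lemma 8** (see [3])**.** Fix $K\in\mathbb N$. Given a finite set $U$ and a power of two $q$, one can list a $K$-wise independent family of maps $U\to\{1,\dots,q\}$ in time polynomial in $|U|$ and $q$. That is, the values of a uniformly chosen member at any $K$ or fewer distinct points are independent and uniform.

Families are counted with multiplicity. Our reduction uses all their members and is deterministic.

**Parameters.** Write $H_K=1+\frac12+\dots+\frac1K$. Fix an integer $K$ with $H_K>32\rho$, a power of two $C\ge K^2$, and

$$\kappa=\lceil2/\varepsilon\rceil,\qquad g=4\kappa CK.$$

Take an instance of Theorem 7 for this $g$. By repeating sets, we may assume that $m$ is a power of two. Put $N=2m^2$, and construct a graph $G\in\mathcal G$ without a $(\rho,N)$-coloring. Its $k$ vertices are the robots.

Let $q$ be the power of two with $\kappa Cs\le q<2\kappa Cs$. Lemma 8 provides

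- a pairwise independent family $\mathcal H$ of maps $h\colon V(G)\to\{1,\dots,m\}$,
- a pairwise independent family $\mathcal F$ of maps $f\colon\{1,\dots,n\}\to\{1,\dots,q\}$,
- a $K$-wise independent family $\Lambda$ of maps $\lambda\colon V(G)\to\{1,\dots,C\}$.

Assign the $k$ smallest primes above $n$ to the robots, calling them $\pi_v$. For $a\in\{1,\dots,n\}$, define

$$B=4kC,\qquad o(v,a)=3B^Ca\pi_v,\qquad \Omega=\max_{v,a}o(v,a),$$

and further

$$W=32\kappa k\Omega,\qquad J=|\mathcal F|\,|\Lambda|,\qquad P=\Omega+JW,\qquad L=|\mathcal H|\,P.$$

Since $K$ and $C$ are constants, all these numbers are polynomially bounded. Note that $B^C$ divides $\Omega$ and $W$.

**Rounds and stages.** We first describe intended motions on a common sequence of time slots. In each slot, a robot either advances by one or waits.

Define words by $Z_0=0$ and by letting $Z_j$ consist of $B$ copies of $Z_{j-1}$ followed by $B^j$ copies of the letter $j$. Each of the letters $0,\dots,j$ occurs $B^j$ times in $Z_j$. A *stage* is a sequence of $(C+1)W$ slots labeled by $W/B^C$ copies of $Z_C$. A robot in *mode* $j$ advances exactly in the $W$ slots labeled $j$.

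There is one *round* for each $h\in\mathcal H$, in some fixed order. It consists of $\Omega$ opening slots, one stage for each $(f,\lambda)\in\mathcal F\times\Lambda$, and $\Omega$ closing slots. For this round, robot $v$ makes a *choice* $a\in S_{h(v)}$ and moves as follows.

- It advances in the first $o(v,a)$ opening slots.
- In stage $(f,\lambda)$, it uses mode $\lambda(v)$ if $f(a)=1$, and mode 0 otherwise.
- It advances in the first $\Omega-o(v,a)$ closing slots.

Whatever its choice, the robot moves from a position $z$ to $z+P$. The multiple $z$ of $P$ depends only on the round.

**Tracks.** Consider an edge $uv$ of $G$, a round, and choices $a$ and $b$ of $u$ and $v$. The two robots trace a lattice path from $(z,z)$ to $(z+P,z+P)$. Its *track* is the union of its horizontal and vertical unit edges and of the closed unit squares that it crosses diagonally. The portion belonging to the stages is the *main part* of the track. The opening portion lies in $[z,z+\Omega]^2$, and the closing portion lies in $[z+P-\Omega,z+P]^2$.

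The *scale* $\sigma$ of a track in a stage is 0 if the two modes agree, and the larger mode otherwise. For scale 0, the stage contributes a diagonal chain of unit squares. For $\sigma\ge1$, the robots alternate in making $B^\sigma$ steps, so the stage contributes a staircase. This has two consequences.

- **(T1)** Every point $(\xi,\zeta)$ contributed by the stage satisfies $|\xi-\zeta-(o(u,a)-o(v,b))|\le B^\sigma$.
- **(T2)** If $\sigma\ge1$, the stage contributes only horizontal and vertical edges. The first coordinates of the vertical edges lie in one residue class modulo $B^\sigma$, and so do the second coordinates of the horizontal edges.

The differences $o(u,a)-o(v,b)$ are distinct multiples of $3B^C$ for distinct pairs $(a,b)$. Indeed, $(a-a')\pi_u=(b-b')\pi_v$ forces $a=a'$ and $b=b'$, as $\pi_u,\pi_v$ are distinct primes above $n$. Together with (T1), this gives a third property.

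- **(T3)** For a fixed edge and round, the main parts of different tracks are disjoint compact sets.

Let $\Gamma_{uv}$ be the union of the tracks of $uv$ over all rounds and choices. Every point of $\Gamma_{uv}$ satisfies

$$|\xi-\zeta|\le2\Omega.\tag{1}$$

Give each robot $L$ states with unit transition times, and apply Lemma 4 to each $\Gamma_{uv}$. By (1), every edge receives at least one collision pair. We obtain, in polynomial time, a unit instance with home positions and layout $G$.

**Lemma 9.** If there is a hitting set of size at most $s$, then $T^*\le(1+\varepsilon)L$.

*Proof.* In each round, let every robot choose an element of the hitting set. Execute the intended motions, delete all slots in which nobody moves, and repeat periodically. Each adjacent pair follows its tracks, so this is a feasible schedule.

At most a fraction $s/q\le1/(\kappa C)$ of the maps $f$ take the value 1 on the hitting set. In the stages belonging to all other $f$, every robot is in mode 0, and only $W$ slots remain. Since $\Omega\le JW/\kappa$, the period is at most

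$$|\mathcal H|\Big(2\Omega+JW+\frac{J}{\kappa C}\,CW\Big)\le L+\frac{2|\mathcal H|JW}{\kappa}\le(1+\varepsilon)L.\qquad\square$$

For the converse, fix an arbitrary feasible schedule with period $T$. Call an edge of $G$ *coupled* if at some time neither of its robots is at home. Let $X$ be a tree of coupled edges with at least one edge and with root $w_0$. The next lemma shows that every edge of $X$ follows one track per round. Different edges need not agree on the choice of a common robot.

**Lemma 10.** After adding multiples of $L$ to the position functions, the following holds. In each round $h$, every edge $e=uv$ of $X$ has *claims* $a_e(u)\in S_{h(u)}$ and $a_e(v)\in S_{h(v)}$. Moreover, every stage has a time window with integer endpoints such that:

1. the windows of all stages of all rounds have total length at most $T$;
2. during a window, $(\varphi_u,\varphi_v)$ lies in the portion of the track of $(a_e(u),a_e(v))$ belonging to that stage, for each edge $e=uv$ of $X$;
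3. during a window, every robot of $X$ advances by at least $3W/4$ and by less than $W$.

*Proof.* Work outward from the root. For a parent $u$ and its child $v$, coupling and periodicity allow us to shift $\varphi_v$ so that $(\varphi_u,\varphi_v)$ visits $(0,L)^2$. By monotonicity, it does so during an open interval $(\tau_0,\tau_1)$. On the closure of this interval, the curve lies in the closed set $\Gamma_{uv}$.

At $\tau_0$ one coordinate is 0, and at $\tau_1$ one coordinate is $L$. Thus (1) gives $\varphi_u(\tau_0)\le2\Omega$ and $\varphi_u(\tau_1)\ge L-2\Omega$. Consequently,

$$2\Omega<\varphi_u(\tau)<L-2\Omega\quad\Longrightarrow\quad(\varphi_u(\tau),\varphi_v(\tau))\in\Gamma_{uv}.$$

Put $M=2k\Omega$. Induction on the depth now shows the following. Whenever the root's position lies in $[M,L-M]$, every edge $uv$ of $X$ is in $\Gamma_{uv}$, and all positions in $X$ are within $M-2\Omega$ of the root's position.

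Consider the round starting at $z$. While the root is in $[z+M,z+P-M]$, all positions in $X$ lie in $[z+2\Omega,z+P-2\Omega]$. Each edge is therefore in the main part of a track of this round. By (T3) and continuity, it stays in the same track throughout this time. This defines the claims.

Number the stages of the round by $i=0,\dots,J-1$. The window of stage $i$ runs from the root's first arrival at $z+iW+M$ to its first arrival at $z+(i+1)W-M$. All windows are disjoint and lie within one tour of the root, which proves assertion 1.

During this window, all positions in $X$ lie in $[z+iW+2\Omega,\,z+(i+1)W-2\Omega]$. On a track, robot $u$ with choice $a$ begins stage $i'$ at position $z+o(u,a)+i'W$, where $0<o(u,a)\le\Omega$. This excludes all stages other than $i$ and proves assertion 2.

Finally, each robot advances by less than $W$ and by at least $W-4M$. The latter is at least $3W/4$, because $W\ge16M$. □

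Order the edges of $X$ so that each attaches a new vertex to the tree formed by $w_0$ and the earlier edges. In a given stage, each edge has the scale of the track determined by its claims. Call an edge a *record* if its scale is positive and exceeds the scales of all earlier edges.

**Lemma 11.** The window of a stage with $r$ records has length at least $(r+1)W/2$.

*Proof.* Let the $j$th record attach the new vertex $w_j$ to the old vertex $u_j$. We show that $w_0,\dots,w_r$ seldom move simultaneously.

Fix $0\le i<j\le r$, and let $\sigma\ge1$ be the scale of the $j$th record. By (T2), robot $w_j$ moves only while $u_j$ waits at a position in one residue class modulo $B^\sigma$. As $u_j$ advances by less than $W$, there are at most $W/B^\sigma$ such positions in the window.

The path from $u_j$ to $w_i$ in $X$ has fewer than $k$ edges. They all precede the $j$th record and so have scale at most $\sigma-1$. By (T1), the advances of the two ends of such an edge differ by at most $2B^{\sigma-1}$ over any part of the window. Hence $w_i$ advances by at most $2kB^{\sigma-1}$ while $u_j$ stays at one position. The number of time steps in which both $w_i$ and $w_j$ move is thus at most

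$$\frac{W}{B^\sigma}\cdot2kB^{\sigma-1}=\frac{W}{2C}.$$

The scales of the records increase strictly, so $r\le C$. By inclusion–exclusion, the number of steps in which at least one of $w_0,\dots,w_r$ moves is at least

$$(r+1)\frac{3W}{4}-\binom{r+1}{2}\frac{W}{2C}\ge(r+1)\frac W2.\qquad\square$$

It remains to show that a large tree has many records on average.

**Lemma 12.** If every hitting set has more than $gs$ elements and $X$ has more than $N$ vertices, then $T>\rho L$.

*Proof.* We average over $h$, $f$, and $\lambda$ in turn.

*The map $h$.* For a fixed $i\le m$, the number of vertices $v$ of $X$ with $h(v)=i$ has mean $|V(X)|/m>2m$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that it vanishes with probability at most $1/(2m)$. So at least half of the maps $h$ are surjective on $V(X)$. Fix such a round.

*The map $f$.* For every vertex $v$ of $X$, select one incident edge $e$ of $X$ and put $a(v)=a_e(v)$. Since $h$ is surjective, $Y=\{a(v):v\in V(X)\}$ is a hitting set. The number of $a\in Y$ with $f(a)=1$ therefore has mean

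$$\mu=\frac{|Y|}{q}>\frac{gs}{2\kappa Cs}=2K.$$

By Chebyshev's inequality, it is less than $K$ with probability at most $4/\mu\le1/2$. Fix one of the remaining maps $f$.

Say that an edge $e$ of $X$ *marks* its end $v$ if $f(a_e(v))=1$. Distinct elements of $Y$ come from distinct vertices, so at least $K$ vertices are marked. Order the marked vertices by the first edge that marks them, breaking ties arbitrarily, and let $v_1,\dots,v_K$ be the first $K$. The claims are fixed for the whole round, so this list does not depend on $\lambda$.

*The map $\lambda$.* For $1\le i<K$, let $E_i$ be the event

$$\lambda(v_i)>\lambda(v_j)\qquad\text{for all }j\le i+1,\ j\ne i.$$

Let $e$ be the first edge that marks $v_i$. Earlier edges mark only vertices among $v_1,\dots,v_{i-1}$, and $e$ marks only vertices among $v_1,\dots,v_{i+1}$. On the track of an edge, an end $v$ has mode $\lambda(v)$ if the edge marks it, and mode 0 otherwise. Hence, if $E_i$ holds, then $e$ is a record of scale $\lambda(v_i)$. If $E_i$ and $E_j$ both hold with $i<j$, then $\lambda(v_i)<\lambda(v_j)$, so the two records differ.

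The values $\lambda(v_1),\dots,\lambda(v_K)$ are independent and uniform. They are distinct with probability at least $1-\binom K2/C\ge1/2$. By symmetry, $\Pr(E_i)\ge1/(2(i+1))$. The average of $r+1$ over $\lambda\in\Lambda$ is therefore at least

$$1+\sum_{i=1}^{K-1}\frac1{2(i+1)}\ge\frac{H_K}2.$$

We now add up the windows, using Lemmas 10 and 11 and the inequality $L\le2|\mathcal H|JW$. This gives

$$T\ge\frac{|\mathcal H|}2\cdot\frac{|\mathcal F|}2\cdot|\Lambda|\cdot\frac{H_K}2\cdot\frac W2=\frac{H_K}{16}|\mathcal H|JW\ge\frac{H_K}{32}L>\rho L.\qquad\square$$

*Proof of Theorem 6.* If there is a hitting set of size at most $s$, then $T^*\le(1+\varepsilon)L$ by Lemma 9. Suppose instead that every hitting set has more than $gs$ elements, and that some schedule has period $T\le\rho L$.

Modulo $T$, each robot is away from home during an open interval of length at least $L$. Rescale the circle to circumference $\rho$, and shorten these intervals to length one. An edge whose two intervals intersect is coupled. Since $G$ has no $(\rho,N)$-coloring, there is a tree of coupled edges on more than $N$ vertices. This contradicts Lemma 12. Hence $T^*>\rho L$, and the gap follows from Theorem 7.

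The feasibility version belongs to *NP*, with certificate $(x,p)$. It is hard for $T=\lfloor(1+\varepsilon)L\rfloor$, and all numbers in the reduction are polynomially bounded. Finally, an algorithm with ratio $\rho'<\rho$ would decide the gap problem for any $\varepsilon$ with $\rho'(1+\varepsilon)\le\rho$. □

Home positions are what allows a schedule to avoid coupled edges. Removing them gives a stronger bound.

**Corollary 13.** If home positions are not required, then the IPESP has no polynomial constant-factor approximation unless $P=NP$. This holds for feasible unit instances whose layout is a path. It also holds when the layout is a star, and when it is a complete graph.

*Proof.* Fix any $\rho\ge2$ and $\varepsilon=1$. Use the same construction with a graph $G$ of the stated kind on $N+1$ vertices. Apply the argument of Lemma 4 on the torus, so that exactly the points outside $\Gamma_{uv}+L\mathbb Z^2$ are forbidden. Arbitrary choices give a feasible schedule, and Lemma 9 remains valid.

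By (1), a robot at position $L/2$ has no neighbor at home, so every edge is coupled. Lemmas 10 to 12 use only that a curve inside $(0,L)^2$ lies in $\Gamma_{uv}$. They therefore apply to a spanning tree of $G$. This separates $T^*\le2L$ from $T^*>\rho L$ for arbitrarily large $\rho$. □

## 4 Approximation Thresholds

We first record the algorithms. The next statement uses the usual state-space and rounding arguments for scheduling a fixed number of jobs; compare [9].

**Proposition 14.** Fix $N$. If every component of the layout has at most $N$ robots, then the IPESP can be solved in time polynomial in $L$ and the input size. It also has a fully polynomial-time approximation scheme.

*Proof.* Feasibility is monotone in $T$, so components can be treated separately. Consider the integer position vectors in $\prod_v[0,2L_v]$. A step adds 0 or 1 to each coordinate. It is allowed if every stationary robot is at a state and condition 2 of Proposition 3 is respected during the step.

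Schedules of period $T$ correspond to walks of $T$ allowed steps from some $\xi\in\prod_v[0,L_v)$ to $\xi+(L_v)_v$. Breadth-first search from each $\xi$ finds the optimum or detects infeasibility.

For $0<\varepsilon\le1$, put $\mu=\max\{1,\lfloor\varepsilon L/|V|\rfloor\}$ and replace every lower bound $l$ by $\lceil l/\mu\rceil$. The rounded instance has cycle lengths $\mathcal O(|V|/\varepsilon)$, so it can be solved exactly in polynomial time. Multiplying its solution by $\mu$ gives a solution of the original instance. If $\mu=1$, this solution is optimal.

If $\mu>1$, take an optimal original solution. Its starting times cut the time circle into at most $|V|$ gaps. Round each gap up to a multiple of $\mu$. The cyclic order of the starting times is preserved, and every tension becomes a multiple of $\mu$ without decreasing. After division by $\mu$, this solves the rounded instance. The computed period is thus at most $T^*+|V|\mu\le(1+\varepsilon)T^*$. □

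A coloring has *clustering $N$* if each monochromatic component has at most $N$ vertices.

**Proposition 15.** Consider instances with home positions.

1. From a proper $c$-coloring of the layout, a schedule of period $cL\le cT^*$ can be computed in polynomial time.
2. For fixed $c$, $N$, and $\varepsilon>0$, a $c$-coloring with clustering $N$ yields a schedule of period at most $(2c+\varepsilon)T^*$ in polynomial time.

*Proof.* Use the colors $0,\dots,c-1$. For assertion 1, let the robots of color $j$ perform their tours without waiting during $[jL,(j+1)L]$ and stay at home otherwise.

For assertion 2, apply Proposition 14 to each monochromatic component. Its optimum is at most $T^*$, so we obtain schedules for all components with a common period $T_0\le(1+\varepsilon/(2c))T^*$. For each robot, retain only the tour that starts in $[0,T_0)$, and keep the robot at home otherwise. This creates no collision inside a component, and all tours end by time $2T_0$. Shifting color $j$ by $2jT_0$ gives a schedule of period $2cT_0$. □

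We say that a class of layouts has *threshold $c$* if its instances with home positions admit a polynomial $c$-approximation and, unless $P=NP$, no smaller ratio is achievable.

**Theorem 16.** The following classes have the stated thresholds, and the lower bounds hold for unit instances.

1. Paths, trees, and bipartite graphs have threshold 2.
2. Outerplanar graphs have threshold 3.
3. Planar graphs have threshold 4.
4. For every fixed $w\ge1$, graphs of treewidth at most $w$ have threshold $w+1$.

*Proof.* Proper colorings with these numbers of colors can be computed in polynomial time. For planar graphs this is [20], and the other cases follow from bipartiteness or degeneracy. Proposition 15 gives the upper bounds.

For the lower bounds, we use the standard examples of [21, Section 1.4]. Let $G_1$ be the path on $N+1$ vertices. Obtain $G_j$ from $N$ disjoint copies of $G_{j-1}$ by adding a vertex adjacent to all others. Then $G_j$ has $\mathcal O(N^j)$ vertices and treewidth at most $j$. Moreover, $G_2$ is outerplanar and $G_3$ is planar.

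We claim that every partition of $V(G_j)$ into parts of size at most $N$ has a clique of $j+1$ vertices from distinct parts. For $j=1$, some edge of the path joins two parts. For $j>1$, the part containing the added vertex misses one of the $N$ copies of $G_{j-1}$. Apply induction to this copy and extend the clique by the added vertex.

Given a $(\rho,N)$-coloring of $G_j$, apply the claim to the components formed by the edges with intersecting intervals. We obtain $j+1$ pairwise disjoint intervals of length one, whence $\rho\ge j+1$. So the graphs $G_j$ witness $\rho$-resistance for all $1<\rho<j+1$. Theorem 6 with $j=1,2,3,w$ completes the proof. □

A graph class is *hereditary* if it is closed under taking induced subgraphs. For such classes, bounded component size is the only restriction that permits a ratio below 2.

**Corollary 17.** Let $\mathcal G$ be hereditary, and consider instances with home positions and layout in $\mathcal G$. If the connected members of $\mathcal G$ have bounded size, there are a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme. Otherwise, the problem is strongly *NP*-hard and has no polynomial approximation ratio below 2 unless $P=NP$.

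*Proof.* The first case is Proposition 14. Every sufficiently large connected graph contains an induced path, star, or complete graph of any prescribed size [10, Proposition 9.4.1]. In the second case, $\mathcal G$ therefore contains all paths, all stars, or all complete graphs. Each of these families is $\rho$-resistant for $1<\rho<2$. □

Theorem 6 also determines the order of the best ratio for layouts of bounded degree. Here we use line graphs of graphs of large girth, as is done for clustered colorings in [4].

**Corollary 18.** Fix $\Delta\ge4$. Instances with home positions and layouts of maximum degree at most $\Delta$ admit a polynomial $(\Delta+1)$-approximation. Unless $P=NP$, they admit no ratio below $(\Delta+1)/4$.

*Proof.* Greedy coloring gives the upper bound. Put $d=\lfloor\Delta/2\rfloor+1$ and fix $1<\rho<d/2$. Since $d/2\ge(\Delta+1)/4$, it suffices to prove $\rho$-resistance.

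Following the greedy idea of [12], start with $\nu=d^{2t}$ isolated vertices, for an integer $t$ chosen below. As long as possible, join two vertices of degree less than $d$ whose distance exceeds $t$. The resulting graph $Q$ has girth greater than $t$. Its vertices of degree less than $d$ lie in one ball of radius $t$, so there are at most $d^{t+1}$ of them. Thus $|E(Q)|\ge d\nu(1-d^{1-t})/2$. The line graph of $Q$ has maximum degree at most $2d-2\le\Delta$.

Assign intervals of length one on a circle of circumference $\rho$ to the edges of $Q$. Some point lies in at least $|E(Q)|/\rho$ intervals. For large $t$, this number is at least $(1+\eta)\nu$, where $\eta>0$ depends only on $d$ and $\rho$. The corresponding edges form a subgraph with a component of average degree at least $2+2\eta$.

By [5], a graph with average degree $\bar d\ge2$ and girth at least $t$ has at least $(\bar d-1)^{\lfloor t/2\rfloor-1}$ vertices. For a suitable $t=\mathcal O(\log N)$, our component therefore has more than $N$ edges. They are connected in the line graph, and their intervals have a common point. So the line graph has no $(\rho,N)$-coloring, and its size is polynomial in $N$. □

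**Remark 19.** Clustering cannot be dropped from Theorem 6 unless $P=NP$. Suppose that the robots are given in a row and interact only with robots at most $b$ places away. The layout may have chromatic number $b+1$. However, coloring consecutive groups of $b$ robots alternately gives a 2-coloring with clustering $b$. With home positions, Proposition 15 then yields the ratio $4+\varepsilon$ for every fixed $b$.

## 5 Conclusion and Outlook

The IPESP is strongly *NP*-complete already for robots in a line. With home positions and unrestricted waiting, letting the color classes work in turn gives the best polynomial-time guarantee on paths, outerplanar graphs, planar graphs, and graphs of bounded treewidth, unless $P=NP$.

We have not determined the threshold of every class. For the rows of Remark 19 with $b\ge3$, for instance, our results place the best ratio between 2 and 4, up to an arbitrarily small error.

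The reduction also uses the freedom of the model to prescribe arbitrary collision tables, and its instances have polynomial but very large size. We do not claim that these tables arise from short trajectories of physical robot arms. It would be useful to identify geometric conditions on the tables under which a smaller ratio becomes possible.
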